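# Weighted Completion Time in the Unit-time Open Shop with Release Dates: Quasi-polynomial for Fixed m, but Not Polynomial for m ≥ 3 unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonpreemptive unit-time open shop with $n$ jobs, integer release dates and a fixed number $m$ of machines. We show that the total weighted completion time can be minimized in $n^{O(\log\log n)}$ arithmetic operations, and that for every $m\ge3$ it cannot be minimized in polynomial time unless FPT = W[1]. For the objective $\sum w_jf(C_j)$ with an arbitrary tabulated nondecreasing function $f$, we give an $L^{O(\log L)}$ algorithm, where $L$ is the input length. Under the Satisfiability Hypothesis, the latter problem is neither NP-hard nor, for $m\ge3$, polynomially solvable.

*Keywords:* Scheduling; Open shop; Release dates; Quasi-polynomial algorithm; Intermediate complexity

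## 1 Introduction

In a unit-time open shop, each of $n$ jobs needs one uninterrupted time unit on each of $m$ machines, in any order. No two operations of one job, or of one machine, may overlap. Job $j$ has an integer release date $r_j\ge0$ and a positive integer weight $w_j$, and its completion time is $C_j$. The aim is to minimize
$$F=\sum_{j=1}^n w_jf(C_j),$$
where $f$ is nondecreasing. The main examples are

- $F_1=\sum w_jC_j$,
- $F_2=\sum w_jC_j^2$.

For zero release dates, Cheng and Shakhlevich [5] gave polynomial-time algorithms for convex and for concave $f$. Their method uses the fact that the jobs complete in order of nonincreasing weight. Once this order is known, the completion times can be optimized over a polyhedron.

With release dates, an optimal order is available if all weights are equal. The total completion time was minimized in $O(n^2)$ time for fixed $m$ by Tautenhahn and Woeginger [13], and in polynomial time for arbitrary $m$ by Baptiste et al. [2]. The weighted number of late jobs can be minimized in polynomial time for fixed $m$ [1], while for variable $m$ even its unweighted version is NP-hard [10]. For $F_1$ with release dates and fixed $m\ge2$, we know of no earlier polynomial or quasi-polynomial exact algorithm, and of no hardness result.

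We show that, under standard assumptions, neither of the two usual answers is correct for $m\ge3$.

- For every fixed $m$, the functions $F_1$ and $F_2$ can be minimized in $n^{O(\log\log n)}$ arithmetic operations. These problems are therefore not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The algorithm remains quasi-polynomial for any tabulated nondecreasing $f$.
- For every fixed $m\ge3$, the function $F_1$ cannot be minimized in polynomial time unless FPT = W[1]. This holds even if all weights and release dates are at most $n$.

Both results have the same cause. In an optimal schedule a heavy job may wait while $d$ lighter jobs finish, but only if the increments of $f$ span a range that is doubly exponential in $d$. This keeps $d$ small enough for dynamic programming. However, $d$ is unbounded, and that suffices to encode the clique problem.

In three-field notation the problem is $Om|p_{ij}=1,r_j|F$. All results also hold for the equivalent parallel machine problem $Pm|p_j=m,[pmtn],r_j|F$, in which preemption is allowed at integer times only.

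Section 2 introduces canonical optimal schedules, and Section 3 establishes their two main properties. Section 4 contains the algorithm and the lower bounds. Open questions are listed in Section 5, and the reduction is proved in the Appendix.

## 2 Optimal schedules for the problem $Om|p_{ij}=1,r_j|F$

We assume $m\ge2$. Rounding all starting times down keeps a schedule feasible, so each operation may be taken to occupy a *slot* $t=[t-1,t]$ with $t$ an integer. We use the following result of Brucker, Jurisch and Jurisch [3].

**Result A** *Suppose that each job $j$ is given $m$ distinct slots $t>r_j$, and that no slot is given to more than $m$ jobs. Then an open shop schedule in which every job uses exactly its given slots can be found in polynomial time.*

We therefore identify a schedule with such an assignment. Let $S_j$ be the first slot of job $j$, and let $I_j=\{r_j+1,\dots,C_j\}$. Put $H=n+m$.

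The jobs other than $j$ can fill at most $n-1$ slots. If $C_j>r_j+H$, then the last operation of $j$ can be moved to an earlier slot. Hence we only consider schedules with $C_j\le r_j+H$ for all $j$, and $f$ is needed only on
$$\mathcal T=\bigcup_j\{r_j,\dots,r_j+H\}.$$
We call $f$ *tabulated* if its values on $\mathcal T$ are integers listed in binary in the input.

In this section and the next, $f$ is strictly increasing. Number the jobs so that $w_1\le\dots\le w_n$, and call $i$ *lighter* than $j$ if $i<j$. An optimal schedule is *canonical* if it minimizes $\sum_j j\sigma_j$ among optimal schedules, where $\sigma_j$ is the sum of the slots of $j$. Two jobs *meet* if they use a common slot. A job meets at most $m(m-1)$ others.

The next lemma uses exchanges of the kind found in [1, 2, 7].

**Lemma 1** *In a canonical schedule, any jobs $i<j$ satisfy:*

1) *If $r_j<S_i$, then $S_j\le S_i$ and $C_j\le C_i$.*
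2) *If $i$ uses a slot of $I_j$ and does not meet $j$, then $S_i\le r_j<C_i<S_j$.*
3) *If $i$ uses a slot $t$ with $S_j\le t\le C_j$, then $i$ meets $j$.*

**Proof.** 1) Sort the slots of each of the two jobs. Give $j$ the componentwise minimum of the two sequences and $i$ the componentwise maximum. The result is feasible, and $F$ does not increase. The sum $\sum j\sigma_j$ decreases unless nothing has changed.

2) Let $t\in I_j$ be a slot of $i$, so that $r_j<C_i$. If $C_i>C_j$, exchanging the slots $t$ and $C_j$ reduces $C_j$ and preserves $C_i$, contrary to optimality. Thus $C_i<C_j$, and part 1) gives $S_i\le r_j$. If $S_j<C_i$, exchanging the slots $S_j$ and $C_i$ reduces $C_i$ and preserves $C_j$. Thus $C_i<S_j$.

3) This follows from 2). ■

The situation in part 2) does occur. Let $m=2$, with two jobs of weight 2 released at time 0 and two jobs of weight 3 released at time 1. The optimal completion times for $F_1$ are $(2,2,4,4)$, with value 32. Giving priority to the heavy jobs yields $(4,4,3,3)$, with value 34.

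## 3 Some properties

Throughout this section we fix a canonical schedule.

### 3.1 An upper bound on overtaking by lighter jobs

Let $R\ge4$ be a number such that
$$f(r_j+H)-f(r_j)\le R\,\bigl(f(t+1)-f(t)\bigr)\qquad\text{for all } j \text{ and } r_j\le t<r_j+H .$$

**Theorem 1** *For every job $a$, the slots of $I_a$ contain at most $D=O\bigl(m^5(m+\log\log R)\bigr)$ operations of lighter jobs.*

**Proof.** Consider the lighter jobs that use a slot of $I_a$, and discard those that meet $a$. By Lemma 1, each remaining job $j$ satisfies $S_j\le r_a<C_j<S_a$. Call a slot *early* if it is at most $r_a$, and *late* otherwise.

Each job meets fewer than $m^2$ others. We can therefore select at least a $1/m^3$ fraction of the remaining jobs so that no two of them meet and all have the same number $\rho$ of late slots, $1\le\rho<m$. List them from heaviest to lightest as $j_1,\dots,j_d$. It suffices to show that $d=O(m(m+\log\log R))$.

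For $h<h'$, part 2) of Lemma 1 shows that $j_{h'}$ has no slot in $I_{j_h}$. This interval contains $r_a$ and $r_a+1$. Hence the jobs are nested: the early slots of $j_{h'}$ precede those of $j_h$, and its late slots follow those of $j_h$. Define
$$x_h=1-\frac{w_{j_h}}{w_a},\qquad y_h=\frac{f(C_{j_h})-f(r_a)}{f(C_a)-f(r_a)},\qquad z_h=\frac{x_h+y_h}2 .$$
These sequences are nondecreasing, and $\frac1{2R}\le z_h\le1-\frac1{2R}$.

Take $m$ consecutive jobs $j_h,\dots,j_{h'}$, where $h'=h+m-1$. Write $x,y,z$ for the values at $h$, and $x',y',z'$ for those at $h'$. Reassign the slots of these jobs and of $a$ as follows.

- Cut the $m(m-\rho)$ early slots into consecutive groups of $m$, and give the $q$-th group to the $q$-th lightest job. This group begins no earlier than that job did before.
- Cut the $m\rho$ late slots of $j_h,\dots,j_{h'}$ in the same way, and give the last group to $a$.
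- Give the other $\rho-1$ late groups, and the former slots of $a$, to the $\rho$ remaining jobs.

The new schedule is feasible. Up to a constant, $F$ is the sum over $t$ of $f(t+1)-f(t)$ times the weight of the jobs with $C_j>t$. We compare this weight in the two schedules, in units of $w_a$.

- For $t<r_a$ it does not increase.
- For $r_a\le t<C_{j_h}$ it falls by at least $1-x'$, because $j_{h'}$ is now complete.
- For $C_{j_h}\le t<C_{j_{h'}}$, suppose that $q$ of the $m$ jobs were complete before. Now at least $m-\rho+\lfloor q\rho/m\rfloor\ge q$ are complete, and $a$ is unfinished in both schedules. The weight rises by at most $m(x'-x)$.
- For $C_{j_{h'}}\le t<C_a$ it falls by at least $x$, because one of the $m$ jobs has taken the place of $a$.

Optimality therefore gives
$$x(1-y')+y(1-x')\le m(x'-x)(y'-y).\tag{1}$$

Put $\delta=z'-z$, $e=(x-y)/2$ and $e'=(x'-y')/2$. The left side of (1) equals $2z(1-z')+2ee'$. Since $|e'-e|\le\delta$, we have $ee'\ge-\delta^2/4$. The right side of (1) is at most $m\delta^2$. Hence
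$$z(1-z')\le m(z'-z)^2.\tag{2}$$

Apply (2) to consecutive terms of the sequence $z_1,z_m,z_{2m-1},\dots$. When $z'\le1/2$, it gives $z\le2m(z'-z)^2$. This has two consequences.

First, $2mz\le(2mz')^2$. If $q+1$ terms are at most $1/(4m)$, then $1/R\le2mz_1\le2^{-2^q}$, so $q\le\log_2\log_2R$.

Second, consecutive terms in $[1/(4m),1/2]$ differ by more than $1/(3m)$, so there are $O(m)$ such terms.

Inequality (2) is invariant under $(z,z')\mapsto(1-z',1-z)$, so the same bounds hold for the terms above $1/2$. The sequence thus has $O(m+\log\log R)$ terms, as required. ■

### 3.2 Cut property

A *corner* is a set of jobs of the form $\{j: j\ge a,\ r_j<t\}$. There are at most $(n+1)^2$ corners. For a *level* $\ell\in\{0,\dots,n\}$, call the jobs $j\le\ell$ *light* and the others *heavy*. Job $j$ *crosses* time $t$ if $S_j\le t<C_j$.

A time $t\in\mathcal T$ is an *$\ell$-cut* if

- at most $2m^2$ heavy jobs cross $t$, and
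- the set of heavy jobs with $S_j\le t$ differs from a union of two corners in at most $m$ jobs.

Observe that an $\ell$-cut is also an $(\ell+1)$-cut, and that the smallest and largest elements of $\mathcal T$ are $0$-cuts.

**Lemma 2** *If slot $c$ is used by a light job, then there is an $\ell$-cut $t\ge c$ such that the slots $c+1,\dots,t$ contain at most $D$ operations of light jobs.*

**Proof.** By part 3) of Lemma 1, at most $m(m-1)$ heavy jobs cross $c$. If every heavy job with $r_j<c$ has $S_j\le c$, take $t=c$.

Otherwise let $a$ be the lightest heavy job with $r_a<c<S_a$, and take $t=S_a$. The slots $c+1,\dots,t$ lie in $I_a$, so Theorem 1 bounds the number of light operations in them.

By part 1) of Lemma 1, every job of the corner $\{j\ge a:r_j<t\}$ has started by $t$. By the choice of $a$, so has every job of the corner $\{j>\ell:r_j<c\}$. Any other heavy job with $S_j\le t$ satisfies $j<a$ and $S_j>c$. For a job with these properties, part 1) gives $S_j=t$. There are thus fewer than $m$ exceptions.

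Finally, let a heavy job $j\ne a$ cross $t$ but not $c$. If $j<a$, then $S_j=t$ as above, and if $j>a$, then part 3) applies. In both cases $j$ meets $a$. Hence at most $2m(m-1)+1$ heavy jobs cross $t$. ■

## 4 Algorithmic and complexity aspects

### 4.1 Any fixed number of machines: A quasi-polynomial algorithm

As in Baptiste's algorithm for late jobs [1], we repeatedly fix the job of lowest priority and split the time axis. Lemma 2 prevents the fixed operations from accumulating.

**Theorem 2** *Let $m$ be fixed.*

1) *For strictly increasing $f$, the problem $Om|p_{ij}=1,r_j|F$ can be solved in $n^{O(\log\log R)}$ arithmetic operations. For $F_1$ and $F_2$ this bound is $n^{O(\log\log n)}$.*
2) *For tabulated nondecreasing $f$, it can be solved in time $L^{O(\log L)}$, where $L$ is the input length.*

**Proof.** 1) A *state* is a triple $(X,I,\lambda)$ in which

- $X$ is a set of jobs that differs in at most $6m^2$ jobs from $(J_1\cup J_2)\setminus(J_3\cup J_4)$, for some corners $J_1,\dots,J_4$;
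- $I=\mathcal T\cap(t,t']$ for some $t<t'$ in $\mathcal T$;
- $\lambda$ is a multiset of at most $D+8m^3$ slots of $I$, each with multiplicity at most $m$.

The state asks for a schedule of $X$ within $I$, where $\lambda$ records capacity that is already taken. Its value is $0$ if $X=\emptyset$. Otherwise its value is the minimum over the following moves, where only moves leading to states are allowed and an empty minimum is $\infty$.

(a) Choose $j\in X$ and $m$ distinct slots of $I$ after $r_j$. Pay $w_jf(C_j)$, remove $j$ from $X$, add the slots to $\lambda$, and add the value of the new state.

(b) Split $I$ into two nonempty intervals, split $\lambda$ accordingly, and partition $X$ between them. Add the two values.

There are $n^{O(D)}$ states, and all values can be computed in $n^{O(D)}$ operations. Every finite value is the cost of a feasible partial schedule. It remains to show that the optimum is attained.

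Fix a canonical schedule and a level $\ell$. Let $t<t'$ be $\ell$-cuts such that $I=\mathcal T\cap(t,t']$ contains $q\le D+2m$ light operations. Let $X$ consist of the heavy jobs processed entirely in $I$, and let $\lambda$ record all other operations in $I$. Then $|\lambda|\le D+2m+4m^3$. The set $X$ consists of the heavy jobs that have started by $t'$, have not started by $t$, and do not cross $t'$. It therefore has the required form, with at most $2m+2m^2$ exceptions.

We claim that the value of this state is at most the cost of $X$ in the canonical schedule. We use induction on $n-\ell+|I|$ and may assume $X\neq\emptyset$.

If $q\le D+m$, pass to level $\ell+1$. Either the state is unchanged, or move (a) is applied to job $\ell+1$ with its canonical slots.

If $q>D+m$, apply Lemma 2 to the first slot of $I$ used by a light job. We obtain a cut $t''$ such that $(t,t'']$ contains at most $D+m$ light operations, so $t<t''<t'$. Use move (a) to remove the at most $2m^2$ jobs of $X$ that cross $t''$. All intermediate triples are states. Then use move (b) at $t''$, and apply the induction hypothesis to both parts.

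The claim for $\ell=0$ and the two extreme cuts proves optimality. We can take $R=O(H)$ for $F_1$ and $R=O(H^2)$ for $F_2$.

2) Replace $f(t)$ by $Mf(t)+t$, where $M=1+H\sum w_j$. Among schedules with $C_j\le r_j+H$, this only breaks ties. The new function is strictly increasing and has $\log R=O(L)$. ■

### 4.2 Three or more machines: Lower bounds

**Theorem 3** *Fix $m\ge3$. Given a graph with $\nu$ vertices and an integer $k$, one can construct each of the following instances, together with a threshold that can be met if and only if the graph has a clique of size $k$:*

1) *an instance of $Om|p_{ij}=1,r_j|F_1$ whose weights and release dates do not exceed the number of jobs, in time $2^{2^{O(k^2)}}\nu^{O(1)}$;*
2) *an instance of $Om|p_{ij}=1,r_j|F$ with tabulated nondecreasing $f$, in time $2^{O(k^2)}\nu^{O(1)}$.*

The proof is in the Appendix. It stores a number in the weight of a job that is left waiting, and reads the number off from the time at which that job completes. Started jobs overtake unstarted ones, which allows the stored numbers to be connected as a $k\times k$ grid.

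Theorem 3 is unconditional, and we derive lower bounds from it under two assumptions. The first is FPT ≠ W[1], which is equivalent to the clique problem having no $\varphi(k)\nu^{O(1)}$ algorithm for any computable $\varphi$ [6]. The second is the Satisfiability Hypothesis of Stearns and Hunt [12], in this form: for no $\delta>0$ can 3-SAT with $s$ clauses be solved in time $2^{O(s^{1-\delta})}$. We do not assume the stronger Exponential Time Hypothesis, which has recently been challenged (see [9]).

**Corollary 1** *Fix $m\ge3$.*

1) *The problem $Om|p_{ij}=1,r_j|F_1$ is not polynomially solvable unless FPT = W[1], even with unary data. It is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*
2) *Under the Satisfiability Hypothesis, the problem with tabulated $f$ is not NP-hard and has no $L^{O((\log L)^c)}$ algorithm for any $c<1/2$.*
3) *An $n^{o(\sqrt{\log\log n})}$ algorithm for the instances in part 1) of Theorem 3 would solve 3-SAT in time $2^{o(s)}$.*

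**Proof.** Part 1) follows from Theorems 2 and 3. By Theorem 2, NP-hardness in part 2) would give a quasi-polynomial algorithm for 3-SAT.

For the remaining claims we use the standard grouping argument (cf. [4]). Divide the clauses into $k$ groups of nearly equal size. Create a vertex for each satisfying assignment of the variables of a group, and join consistent assignments of different groups. The graph has $k2^{O(s/k)}$ vertices, and it has a $k$-clique exactly when the formula is satisfiable.

For part 2), take $k=\lceil s^{1/3}\rceil$. Then $\log L=O(s^{2/3})$, and the algorithm would solve 3-SAT in time $2^{O(s^{2(1+c)/3})}$, where we may assume $c\ge0$.

For part 3), take $k=\lfloor c_0\sqrt{\log s}\rfloor$ with a small constant $c_0>0$. Then $\log n=O(s/k)$ and $\sqrt{\log\log n}=O(k)$. ■

## 5 Conclusions

With release dates, the model of [5] remains solvable in quasi-polynomial time on any fixed number of machines, and no convexity or concavity of $f$ is needed. On three or more machines, polynomial solvability is lost already for the linear objective, unless FPT = W[1].

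Three questions remain. For $m=2$ our algorithm applies but our reduction does not, so a polynomial algorithm is still possible. There is a gap between the exponents $\sqrt{\log\log n}$ and $\log\log n$. Finally, our results do not cover preemption at arbitrary real times.

## Appendix

**Proof of Theorem 3.** Assume $k,\nu\ge2$, and put $N=2\nu^4$.

### Step 1: An auxiliary problem

In the auxiliary problem only the slots $1,\dots,T$ exist, where $m$ divides $T$. Slot $t$ has a capacity $c_t\in\{1,2,3\}$, which is constant on each group $\{qm+1,\dots,qm+m\}$. Each job needs $m$ distinct slots after its release date. The total capacity equals the number of operations, so *every schedule fills every slot*. The weights are positive integers, and $f$ is nondecreasing with nonnegative integer values. The question is whether $F\le Z$ is attainable for a given integer $Z\ge0$.

Let $M$ be the least multiple of $m$ exceeding $T\sum w_j$. Put
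$$\tau(0)=0,\qquad\tau(t)=Mf(t)+t,\qquad Z'=M(Z+1),\qquad T^*=\tau(T)+Z'.$$
Then $F\le Z$ if and only if $\sum w_j\tau(C_j)<Z'$.

We obtain an instance with objective $F_1$ by stretching the time axis, an idea known from single machine scheduling (see [8]). Replace $r_j$ by $\tau(r_j)$. In an array with $m$ rows and columns $1,\dots,T^*$, leave the first $c_t$ cells of column $\tau(t)$ free for each $t$, and block all other cells. Since $\tau(t)\equiv t\pmod m$, each maximal blocked run in a row has length divisible by $m$.

Cut these runs into pieces of length $m$. For each piece add a *blocker*, which is a job of weight $Z'$ released at the start of the piece. Ask for a schedule with
$$F_1<Z'+\sum_{\text{blockers }b}Z'(r_b+m).$$
In such a schedule no blocker is delayed, and all other jobs finish by $T^*$. The two instances are therefore equivalent. The new instance has $T^*$ jobs, and its weights and release dates are at most $T^*$.

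For a tabulated cost function no stretching is needed. Keep the slots $1,\dots,T$, add $m-c_t$ blockers to each group, and use the cost function $\tau$, extended by the value $T^*$ after $T$. The same argument applies, with $\tau(r_b+m)$ in place of $r_b+m$.

It remains to construct an auxiliary instance. We use rational data and scale them at the end. Call $f(t+1)-f(t)$ the *jump* at time $t$, and call job $j$ *pending* at $t$ if $r_j<t<C_j$. Up to a constant, $F$ equals the *reduced cost*
$$\sum_t(\text{jump at }t)\cdot(\text{total weight pending at }t).\tag{3}$$
All cost functions below vanish at $t=1$ and are specified by their jumps.

### Step 2: Three gadgets

A slot is *narrow* if its capacity is 1. A *track of width $c$* consists of periods $0,\dots,N$. Period $i$ starts at time $t_i$, when a *batch* of six jobs is released. It has $m$ slots of capacity $c$, followed by $(6-c)m$ narrow slots. The track ends at time $t_{N+1}$. Put $t_i'=t_i+m-1$.

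- A **writer** is a track of width 3 with two extra jobs in batch 0. It has no input and two outputs.
- An **inverter** consists of $m-1$ narrow slots followed by a track of width 2. Batch 0 has two extra jobs and is released at the start of the gadget. The inverter has one input, which is an earlier job with $m-1$ operations left, and two outputs.
- A **reader** is a track of width 3 followed by $2m$ narrow slots. It has two inputs, which are earlier unstarted jobs, and no output.

A gadget *works properly* if it processes only its inputs and its own jobs, and completes all of them except the outputs, which are jobs of its own that remain unstarted.

In period $i$, the inputs and the jobs of batches $0,\dots,i-1$ are called *old*. In a properly working gadget, the old jobs have exactly $2m$ operations left at $t_i$, for every $i\ge1$.

A properly working gadget has *index* $x\in\{0,\dots,N\}$ if the old jobs pending at $t_i$, $1\le i\le N$, are as follows.

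| Gadget | $i\le x$ | $i>x$ |
|---|---|---|
| writer | three jobs of batch $i-1$ | the two outputs |
| inverter | the input and two jobs of batch $i-1$ | the two outputs |
| reader | the two inputs | three jobs, which include both inputs if $i=x+1$ |

We also require that:

- both outputs of a writer or inverter belong to batch $x$;
- each triple in the table is complete by $t_i'$, except for the input of an inverter, which is still pending then;
- a reader has exactly two old jobs pending at $t_{N+1}$.

Every index can be realized. Let each triple have $m-1$, $m-1$ and $2$ operations left, with the input of an inverter keeping its $m-1$. Here we use $m\ge3$. Regard the first $m$ slots of a period as $c$ rows. In each row, first run one old job that is due by $t_i'$, if there is one, and then one job of the new batch. At least three jobs of that batch remain untouched. The narrow slots can then perform, one at a time, exactly the operations needed to reach the state prescribed at $t_{i+1}$. The initial $m-1$ slots of an inverter go to one further job of batch 0.

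### Step 3: Blocks and their order

The time axis consists of *left blocks* followed by *right blocks*. Left blocks send jobs, called *items*, to right blocks. The *size* of an item is the number of its operations performed at its destination. An item is *whole* if its size is $m$, and *partial* otherwise.

| Block | Contents in time order | Items |
|---|---|---|
| fork (left) | writer, one narrow slot, inverter | sends three whole items |
| end (left) | writer, one narrow slot | sends a whole item and an item of size $m-1$ |
| pad (left) | $m-1$ narrow slots, with one job released at their start | sends an item of size 1 |
| link (right) | reader | receives two whole items |
| tap (right) | inverter, $m$ narrow slots, reader | receives a whole item and an item of size $m-1$ |
| sink (right) | $1$, $m-1$ or $m$ narrow slots | receives one item of that size |

In each block, the item sizes add up to the absolute difference between its capacity and the work released in it. Within the blocks, jobs are routed as follows.

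- In a fork, one output of the writer is the first item. The other uses the narrow slot and becomes the input of the inverter. The outputs of the inverter are the second and third items.
- In an end block, one output is the whole item. The other uses the narrow slot and becomes the partial item.
- In a link, the two items are the inputs of the reader.
- In a tap, the partial item is the input of the inverter. One output of the inverter is processed in the $m$ narrow slots. The other output and the whole item are the inputs of the reader.

We now define a digraph. Its nodes are the *cells* $(2a,2b)$, $1\le a,b\le k$, and the midpoints between horizontally or vertically adjacent cells. From each node there is an arc to each node obtained by increasing one coordinate by 1. Arcs leaving a cell are single, and arcs leaving a midpoint are doubled. Thus out-degrees are at most 2 and in-degrees are at most 4.

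Order the nodes by the sum of their coordinates, and then by the first coordinate. Order the arcs by tail, and then by head. Each arc raises the sum by 1 and the first coordinate by 0 or 1, so the heads also appear in nondecreasing order.

For each node in turn, append to a left list the blocks

end, pad, fork, fork, fork, fork, end, pad,

and append to a right list the blocks

link, $P_1$, link, $P_2$, link, $P_3$, link, $P_4$, link.

Here $P_i$ is a tap if at least $i$ arcs enter the node, and a sink of size $m$ otherwise. The node's 14 whole items are assigned to these right blocks in order. The $i$-th arc leaving a node carries the partial item of its $i$-th end block. The $i$-th arc entering a node delivers its item to $P_i$.

The other partial items get sinks, which are inserted into the right list so that all partial items keep their order. Sinks for end blocks go directly before the first tap that receives a later partial item, or at the end of the list if there is no such tap. The sink for a pad then goes directly after the destination of the partial item of the preceding end block.

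Denote the two lists by $A_1,\dots,A_K$ and $B_1,\dots,B_{K'}$, and place the blocks in the time order
$$A_1,\dots,A_K,\ B_{K'},\dots,B_1 .$$
We have $K=O(k^2)$ and $K'\le3K$, and there are at most $3K$ items. The pads and their sinks make $T$ and the starting times of all tracks multiples of $m$, as Step 1 requires.

Let $B_{l(s)}$ be the destination of the first partial item sent by $A_s,A_{s+1},\dots$. Then $l(s)$ is nondecreasing and $l(K)=K'$. Every arc leads to a later node, so
$$\text{each whole item of }A_s\text{ goes to a block }B_l\text{ with }l<l(s).\tag{4}$$

The jobs of $A_s$ *follow the plan* if all their operations lie in $A_s$, except that for each item a distinct job has the prescribed number of operations in the prescribed destination. If this holds for all $s$, then the jobs of each right block are processed within that block, because all slots are full.

A schedule is *regular* if all left blocks follow the plan and all gadgets work properly with the routing above. By Step 2, there is a regular schedule for every choice of indices.

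### Step 4: Forcing regular schedules

We construct weights $w^0$ and a function $f^0$ whose optimal schedules are exactly the regular ones. The weight values and jump sizes will not depend on $N$.

Give the jobs of $A_s$ the weight $\omega_1+\dots+\omega_s$, and the jobs of the right blocks the weight $\omega_1+\dots+\omega_{K+1}$. Put a jump $\Delta_l$ at the starting time $\theta_l$ of $B_l$. Let $U_{s,l}$ be the number of jobs pending at $\theta_l$ that do not belong to $A_1,\dots,A_{s-1}$. The reduced cost (3) is then
$$\sum_{s=1}^{K+1}\sum_{l=1}^{K'}\omega_s\Delta_lU_{s,l}.$$
Let $U^*_{s,l}\le3K$ be the value of $U_{s,l}$ when all jobs follow the plan.

**Claim.** *Suppose that the jobs of $A_1,\dots,A_{s-1}$ follow the plan, where $s\le K$.*

(i) *$U_{s',l}\ge U^*_{s',l}$ for all $s'\le s$ and $l\le l(s)$.*

(ii) *If equality holds throughout (i), then $U_{s+1,l}\ge U^*_{s+1,l}$ for all $l\le l(s)$.*

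(iii) *If equality also holds throughout (ii), then the jobs of $A_s$ follow the plan.*

*Proof of (i).* All slots are full, so the jobs counted by $U_{s,l}$ have the same total number of operations left at $\theta_l$ as under the plan. Under the plan they are all whole items if $l<l(s)$. If $l=l(s)$, exactly one of them is partial, say of size $\rho$. No job has more than $m$ operations, so $U_{s,l}\ge U^*_{s,l}$. The differences $U_{s',l}-U_{s,l}$ are as planned, which proves (i).

*Proof of (ii).* Equality in (i) means that the jobs counted by $U_{s,l}$ are unstarted if $l<l(s)$, and have performed $m-\rho$ operations in total if $l=l(s)$.

Let $A_s$ send $q$ whole items. Put $\rho_s=\rho$ if it also sends a partial item, and $\rho_s=0$ otherwise. The jobs of $A_s$ fill that block by themselves, so they have $qm+\rho_s$ operations left at its end. Let $d_l=U_{s,l}-U_{s+1,l}$ be the number of these jobs pending at $\theta_l$.

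For $l<l(s)$ we get $d_l\le\min\{q,U^*_{s,l}\}$. This is the planned value of $d_l$, because whole items keep their order.

For $l=l(s)$ we get $d_lm-(m-\rho)\le qm+\rho_s$. Hence $d_l\le q$ if $\rho_s=0$, and $d_l\le q+1$ otherwise. By (4), this is again the planned value.

*Proof of (iii).* If every $d_l$ has its planned value, then the planned number of jobs of $A_s$ is processed entirely within each $B_l$ with $l<l(s)$. By (4), this accounts for $q$ jobs. If $\rho_s>0$, one further job completes in $B_{l(s)}$. It has performed at most $m-\rho$ operations before that block, so it performs at least $\rho$ there. All $qm+\rho_s$ operations are now accounted for, and the claim is proved.

Put $\omega_1=1$ and $l(0)=0$. List the other parameters as follows: for $s=1,\dots,K$, first the $\Delta_l$ with $l(s-1)<l\le l(s)$, and then $\omega_{s+1}$. Give the $i$-th listed parameter the value $\xi^{2^i}$, where $\xi=1/(4K)$.

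The products $\omega_s\Delta_l$ are distinct powers of $\xi$. In decreasing order, they are sorted first by the position of their later-listed factor, which is the order in which the claim treats them. So, in a schedule that does not follow the plan, the first pair with $U_{s,l}\ne U^*_{s,l}$ exists and has $U_{s,l}>U^*_{s,l}$. The later pairs recover at most a fraction $3K\xi/(1-\xi)<1$ of this loss. Hence the optimal schedules are exactly those that follow the plan.

We now break ties twice. Put $\kappa=\xi^{2^{K+K'+2}}$.

*First, add $\kappa$ to the weights of all reader jobs and of all inverter jobs in forks.* The previous reduced costs are multiples of $\sqrt\kappa$. The addition is nonnegative, and it is below $\kappa$ for schedules following the plan, so it only breaks ties.

For these schedules the reader jobs add nothing to (3). In a fork, the writer's jobs have $2m-1$ operations left when the inverter begins, so at most one of the three items is a writer job. The three destinations are distinct. The added cost is least exactly when the item with the latest destination, namely the first item, is a writer job.

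*Second, add a jump $\kappa^3$ at the end of every writer and inverter, and at the start of the reader in every tap.* The previous reduced costs are multiples of $\kappa^2$. The addition is nonnegative, and it is below $\kappa^2$ for regular schedules, so again it only breaks ties.

Items that merely pass over a block contribute a constant, as do the jobs pending at the end of a fork. All weights lie in $[1,1.1]$. The remaining contributions are as follows.

- At the end of a writer, its jobs have $2m$ operations left. Their pending weight is least exactly when two unstarted jobs remain.
- At the end of the inverter of a tap, its jobs and the two items have $3m$ operations left, of which at least $m+1$ belong to inverter jobs. If only three jobs are pending, all are unstarted. Any four jobs weigh more than any three, and the whole item is lighter than an inverter job. So the weight is least exactly when the whole item and two inverter jobs remain, all unstarted.
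- At the start of the reader of a tap, $2m$ of these operations are left, and at least one belongs to an inverter job. In the same way, the weight is least exactly when the whole item and one inverter job remain, both unstarted.

These minima are attained simultaneously precisely by the regular schedules. This defines $w^0$ and $f^0$.

Observe that the jobs of a gadget share one weight $w$, which exceeds the weight of each of its inputs. The function $f^0$ is constant on each gadget. In a regular schedule, $f^0$ increases by a fixed positive amount between a gadget and the completion of each of its outputs. Denote these two amounts by $\phi_1$ and $\phi_2$, and put $\phi=\phi_1+\phi_2$.

### Step 5: Forcing an index in every gadget

Put $u_j=i$ for the jobs of batch $i$ of a writer or inverter, and $u_j=0$ for all other jobs. Define a function $g$ as follows. In each gadget it has a jump $\alpha$ at $t_i$ and a jump $\beta$ at $t_i'$, for $1\le i\le N$. In a reader it also has a jump $\alpha$ at $t_{N+1}$. The positive numbers $\alpha$ and $\beta$ depend on the gadget, and we write $\gamma=\alpha+\beta$.

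We choose these numbers so that, among regular schedules,
$$\Phi_1=\sum_j\bigl(u_jf^0(C_j)+w_j^0g(C_j)\bigr)$$
is least exactly when every gadget has an index.

Let $n_i$ and $n_i'$ be the numbers of old jobs pending at $t_i$ and $t_i'$, and let $W_i$ and $W_i'$ be their total weights under $w^0$. Let $E_i$ be the sum of those of $\phi_1,\phi_2$ whose outputs are old in period $i$. Up to a constant, a gadget contributes to $\Phi_1$ the amount
$$\sum_{i=1}^N(\alpha W_i+\beta W_i'-E_i).\tag{5}$$
For a reader, $E_i=0$ and there is an additional term $\alpha W_{N+1}$.

We always have $n_i\ge2$. If $n_i=2$, the two jobs are unstarted at $t_i$, so they are still pending at $t_i'$. Old outputs are always pending at $t_i'$.

*Case 1: a writer.* Put $\alpha=\beta=\phi/w$. The $i$-th term of (5) is $\phi(n_i+n_i')-E_i$.

If $n_i=2$, the term is at least $3\phi$, with equality exactly when both outputs are old. If $n_i\ge3$, it is again at least $3\phi$, because each old output adds $\phi$ and subtracts less than $\phi$. Equality then means $n_i=3$ and $n_i'=0$.

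No equality case has exactly one old output. So all terms equal $3\phi$ if and only if the writer has an index.

*Case 2: an inverter.* Let $v<w$ be the weight of the input. Put $\beta=\phi/(w-v)$ and $\alpha=\beta w/v$. We show that each term of (5) is at least $2w\gamma-\phi$.

If $n_i=2$, neither job is the input, since the input has been started. The term is $2w\gamma-E_i$, and equality holds exactly when both outputs are old.

If $n_i\ge3$, then $\alpha W_i\ge\alpha(2w+v)=2w\alpha+w\beta$. It remains to show that
$$\beta W_i'-E_i\ge\beta w-\phi=\beta v.$$
This holds strictly if one or both outputs are old. Suppose that neither is old. Only $2m-2$ operations fit between $t_i$ and $t_i'$, so $n_i'\ge1$ and $W_i'\ge v$. Equality throughout means that the input and two other old jobs are pending at $t_i$, and that the input is the only one left at $t_i'$.

So all terms are minimal if and only if the inverter has an index.

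*Case 3: a reader.* Here $\gamma>0$ may be chosen freely. Let $v$ be the total weight of the two inputs, and let $\pi=2w-v\le0.2$. Put
$$\alpha=\frac{\gamma v}{3w},\qquad\beta=\frac{\gamma(w+\pi)}{3w}.$$
Write $W_i=wn_i-\Pi_i$ and $W_i'=wn_i'-\Pi_i'$. Thus $\Pi_i$ and $\Pi_i'$ are the sums of $w-w_j^0$ over the pending inputs. We have $\Pi_1\le\pi$, $\Pi_{i+1}\le\Pi_i'$ and $n_{N+1}\ge2$. The contribution of the reader is therefore at least
$$\alpha v+\sum_{i=1}^N\bigl(w\alpha n_i+w\beta n_i'-\gamma\Pi_i'\bigr).$$

If $n_i=2$, the summand is at least $\gamma v$, with equality exactly when the two jobs are the inputs. If $n_i\ge3$, it is at least $3w\alpha=\gamma v$, because $w\beta>\gamma\pi$. Equality then means $n_i=3$ and $n_i'=0$.

Equality throughout also requires $\Pi_1=\pi$, $\Pi_{i+1}=\Pi_i'$ and $n_{N+1}=2$. Together these conditions say exactly that the reader has an index.

### Step 6: Encoding the clique

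Consider the regular schedules in which every gadget has an index. The *value* $x_G$ of a gadget $G$ is its index minus $N/2$. A *wire* $(G,G')$ is an output of $G$ that is an input of $G'$.

For the job $j$ on such a wire, $u_j$ equals $x_G$ plus a constant, and $g(C_j)$ equals $\gamma_{G'}x_{G'}$ plus a constant. By the table in Step 2, the sum of $u_jg(C_j)$ over the other jobs of $G$ depends only on $x_G$.

Let $h$ be a further function, with jumps of arbitrary sign at the times $t_i'$, $1\le i\le N$. The weight $W_i'$ takes one value when $i$ is at most the index, and a different value when $i$ exceeds it. These values are $0$ and $2w$ for a writer, $v$ and $2w$ for an inverter, and $v$ and $0$ for a reader. The jumps of $h$ can therefore produce any function of each index, up to a constant.

Consequently, for arbitrary functions $\psi_G$, we can choose $h$ so that
$$\Phi_2=\sum_j\bigl(u_jg(C_j)+w_j^0h(C_j)\bigr)=\text{const}+\sum_{\text{wires }(G,G')}\gamma_{G'}x_Gx_{G'}+\sum_G\psi_G(x_G).\tag{6}$$

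Call the readers in the two taps of a doubled arc *weak*. Choose $\gamma=1$ for all other readers. Call a wire *rigid* unless it enters a weak reader. Let $\gamma_0$ be the least $\gamma_{G'}$ over the rigid wires, and put $\eta=\gamma_0/(6k^2N^2)$. Choose $\gamma=2\eta$ for the weak readers.

We use Marx's grid formulation of the clique problem [11]. Each cell $(2a,2b)$ chooses an ordered pair of vertices, which must be equal if $a=b$ and adjacent otherwise. Neighbouring cells with the same $a$ must agree in the first vertex, and those with the same $b$ must agree in the second. Such a choice exists if and only if the graph has a $k$-clique.

Number the pairs $0,\dots,\nu^2-1$. The *code* of a pair is its number if $a+b$ is even, and $\nu^2$ times its number if $a+b$ is odd. The sum of the codes of two neighbouring cells is less than $N/2$ and determines both pairs.

For each node, let $X$ denote the value of its first writer. For a doubled arc, let $y_1,y_2$ be the values of its weak readers. Let $a_i$ be the value of the inverter in the $i$-th of its two taps, and let $b_i$ be the value of the gadget that supplies the whole item to that tap.

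Let $V$ count the violations of the following conditions, each of which involves a single gadget:

- for a cell, $X$ is the code of a permitted pair;
- for a doubled arc, $y_1$ is the sum of the codes of two agreeing pairs for the two cells adjacent to its tail.

By (6), we can make $\Phi_2$ equal to a computable constant plus
$$\sum_{\text{rigid wires}}\frac{\gamma_{G'}}2(x_G+x_{G'})^2+\eta\sum_{\text{doubled arcs}}\ \sum_{i=1}^2\Bigl[(y_i+a_i+b_i)^2-2a_ib_i\Bigr]+\eta V.\tag{7}$$
Indeed, after expansion the mixed products in (7) are exactly those in (6).

There are fewer than $2k^2$ doubled arcs, and each contributes at least $-\eta N^2$. So if $x_G+x_{G'}\ne0$ on some rigid wire, then (7) is at least $\gamma_0/2-\gamma_0/3\ge\eta$.

Suppose now that $x_{G'}=-x_G$ on every rigid wire. Then each link forces its two suppliers to have equal values, and each inverter changes the sign. Within a node, the whole item sent to $P_i$ comes from a gadget of value $(-1)^iX$, and the writers of both end blocks have value $X$. The inverter in a tap has value $-X_{\rm tail}$.

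A single arc enters $P_1$, so it forces $X_{\rm head}=X_{\rm tail}$. On a doubled arc we have
$$a_1=a_2=-X_{\rm tail},\qquad b_1=-X_{\rm head},\qquad b_2=X_{\rm head}.$$
The products $a_ib_i$ cancel, so (7) is a nonnegative integer multiple of $\eta$. It is zero exactly when $V=0$ and every doubled arc has
$$y_1=X_{\rm tail}+X_{\rm head},\qquad y_2=X_{\rm tail}-X_{\rm head}.$$
In that case the cells encode a clique. Conversely, a clique gives values in $[-N/2,N/2]$ that satisfy all these equations.

The minimum of (7) is therefore $0$ if the graph has a $k$-clique, and at least $\eta$ otherwise.

### Step 7: The instance and its size

Use the weights $w^0+\varepsilon u$ and the function $f^0+\varepsilon g+\varepsilon^2h$. The objective is
$$\Phi_0+\varepsilon\Phi_1+\varepsilon^2\Phi_2+\varepsilon^3\Phi_3,\qquad\text{where }\ \Phi_0=\sum w_j^0f^0(C_j),\quad\Phi_3=\sum u_jh(C_j).$$

There are $O(k^2N)$ jobs and slots. The parameters of Step 4 have numerators and denominators of size $2^{2^{O(k^2)}}$. Each of the $O(k^2)$ gadgets introduces a bounded number of further denominators of this size. The only denominator that depends on $\nu$ is the common factor $N^2$ in $\eta$.

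We can thus compute an integer $\Gamma\le2^{2^{O(k^2)}}\nu^{O(1)}$ with the following property. The weights $w^0$, the jumps of $f^0$, $g$ and $h$, the number $\eta$, the constant added to (7), and all values of $\Phi_0,\dots,\Phi_3$ are multiples of $1/\Gamma$ and have absolute value at most $\Gamma$.

Take $\varepsilon=1/(8\Gamma^2)$. The cost function is nondecreasing, because $h$ jumps only where $g$ has a positive jump. The objective minimizes $\Phi_0$, $\Phi_1$ and $\Phi_2$ lexicographically.

The minimum $\Phi_0^*$, and the minimum $\Phi_1^*$ over regular schedules, are found by evaluating any regular schedule with indices. Let $\Phi_2^*$ be the constant added to (7). By Steps 4–6, the threshold
$$\Phi_0^*+\varepsilon\Phi_1^*+\varepsilon^2(\Phi_2^*+\eta/2)$$
can be met if and only if the graph has a $k$-clique.

After clearing denominators, all numbers are at most $\Gamma^{O(1)}$ and have $2^{O(k^2)}+O(\log\nu)$ bits. The two conversions of Step 1 now give parts 1) and 2) of the theorem. ■

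## References

[1] P. Baptiste, On minimizing the weighted number of late jobs in unit execution time open-shops, *European Journal of Operational Research* 149 (2003) 344–354.

[2] P. Baptiste, P. Brucker, M. Chrobak, C. Dürr, S.A. Kravchenko, F. Sourd, The complexity of mean flow time scheduling problems with release times, *Journal of Scheduling* 10 (2007) 139–146.

[3] P. Brucker, B. Jurisch, M. Jurisch, Open shop problems with unit time operations, *ZOR* 37 (1993) 59–73.

[4] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences* 72 (2006) 1346–1367.

[5] T.C.E. Cheng, N.V. Shakhlevich, Minimizing non-decreasing separable objective functions for the unit-time open shop scheduling problem, *European Journal of Operational Research* 165 (2005) 444–456.

[6] R.G. Downey, M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], *Theoretical Computer Science* 141 (1995) 109–131.

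[7] A. Fomin, B. Goldengorin, An efficient model for the preemptive single machine scheduling of equal-length jobs, arXiv:2012.08152, 2020.

[8] W. Höhn, T. Jacobs, On the performance of Smith's rule in single-machine scheduling with nonlinear cost, *ACM Transactions on Algorithms* 11 (2015), Article 25.

[9] K. Jansen, Precedence constraint scheduling on a fixed number of machines, arXiv:2611.09392, 2026.

[10] S.A. Kravchenko, On the complexity of minimizing the number of late jobs in unit time open shop, *Discrete Applied Mathematics* 100 (2000) 127–132.

[11] D. Marx, On the optimality of planar and geometric approximation schemes, in: *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007, pp. 338–348.

[12] R.E. Stearns, H.B. Hunt III, Power indices and easier hard problems, *Mathematical Systems Theory* 23 (1990) 209–225.

[13] T. Tautenhahn, G.J. Woeginger, Minimizing the total completion time in a unit-time open shop with release times, *Operations Research Letters* 20 (1997) 207–212.
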